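\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\y{{\bf y}}
\def\d{{\rm d}}
\def\p{{\mathfrak p}}
\def\k{{\mathfrak k}}
\def\dist{{\bf dist}}
\def\SO{{\rm SO}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[When is least squares bayesian?]{When is least squares bayesian?\\ Kagan--Linnik--Rao theorems on curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the line, the mean of three or more observations is admissible only for gaussian errors. We show that no error law plays this role on a symmetric space with some negative curvature, or on a real projective space of dimension at least two. For every symmetric, non-constant Lipschitz density with finite variance that is positive at its centre, the intrinsic (Fr\'echet) mean of $k\geq 8$ observations is not the flat-prior Bayes estimator, is inadmissible and is not minimax. On $S^n$, $n\geq2$, with $k\geq18$ and a positive Lipschitz radial density whose derivative is negative almost everywhere, the minimiser of an analytic discrepancy is admissible exactly when the discrepancy is the squared chord and the errors are von Mises--Fisher. These results hold for squared riemannian loss and a wide class of increasing losses.

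The second part treats spherical regression on $\SO(3)$. For analytic discrepancies and positive, analytic, decreasing error densities, it proves a converse to Kim's theorem for almost every design of at least $18$ points.
\end{abstract}
\maketitle

\section{Introduction}

A point of a manifold, or a map between manifolds, can be fitted to data in two ways. One may minimise a sum of discrepancies, as in least squares, or one may minimise a posterior expected loss. Butler and Levit \cite[\S3]{BL2}, continuing \cite{BL1}, derive first-order conditions for both procedures, with both the ambient and the intrinsic distance, and find cases where the answers agree. This paper asks when they agree.

On the line, the answer is a theorem of Kagan, Linnik and Rao \cite{KLR}. For centred errors of finite variance and squared loss, the mean of $k\geq3$ observations is the flat-prior Bayes estimator only if the errors are gaussian. One might expect a curved space to have its own error law for which intrinsic least squares is optimal. The results below show that, within broad classes of spaces and densities, there is none.

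Let $\Lambda$ be a complete connected riemannian manifold with distance $\dist$ and volume $\d z$. A sample $\y=(y_1,\dots,y_k)$ consists of independent points with density $p(y|z)$, where $z\in\Lambda$ is unknown. Let $\hat z(\y)$ be a measurable minimiser of
\begin{equation}\label{eq:disc}
x\longmapsto\sum_{i=1}^k\rho(\dist(x,y_i)).
\end{equation}
The {\em discrepancy} $\rho\geq0$ is continuous and vanishes only at $0$. Near $0$ it is a smooth function of $s^2$, with $\rho''(0)>0$. The choice $\rho(s)=s^2/2$ gives the {\em intrinsic mean}; other choices are considered only when $\Lambda$ is compact.

The risk of an estimator $g$ is $\E_z\,\ell(\dist(g(\y),z))$. Throughout, the {\em loss} $\ell$ is any $C^1$ function with
\[
\ell(0)=0,\qquad 0<\ell'(s)\leq C(1+s)\quad\text{for }0<s<{\rm diam}\,\Lambda .
\]
Let $e_x(z)\in T_x\Lambda$ be the initial unit vector of the shortest geodesic from $x$ to $z$, which is defined for almost every $z$, and put
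\[
w_x(z)=\ell'(\dist(x,z))\,e_x(z).
\]

Suppose the model is invariant under a transitive group. Call $\hat z$ {\em improvable} if it can be altered equivariantly, on an invariant set of samples where the minimiser is unique, so that the risk drops by the same constant $c>0$ at every $z$. All risks below are bounded. Hence an improvable estimator is inadmissible, is not minimax, and is not Bayes for any proper prior. By \eqref{eq:swap} below, it is not Bayes for the flat prior $\d z$ either. This differs from Stein's effect: the mean of a euclidean gaussian sample is not improvable in any dimension.

\subsection{Results: Bayesian estimation}
Let $\Lambda$ be a riemannian symmetric space. A {\em symmetric error density} is a density $p(y|z)$ that is Lipschitz in $y$, has a finite second moment, and is unchanged when any geodesic symmetry is applied to both $y$ and $z$. It follows that $p(y|z)=p(z|y)$, that $p$ is bounded, and that $p(\cdot|z)$ vanishes at infinity. Invariance refers to the group generated by the geodesic symmetries.

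\begin{theorem}\label{thm:sym}
Let $\Lambda$ be a symmetric space that is not flat, and let $p$ be a non-constant symmetric error density with $p(z|z)>0$.
\begin{enumerate}
\item If some sectional curvature of $\Lambda$ is negative, or if $\Lambda=\R P^n$, then the intrinsic mean is improvable for every $k\geq8$.
\item For any such $\Lambda$, if $z$ is the only mode of $p(\cdot|z)$, then the intrinsic mean is improvable for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

Part (1) covers the hyperbolic spaces, the positive-definite matrices of order at least two with their affine-invariant metric, and $\SO(3)=\R P^3$. It applies to the densities proportional to $\exp(-a\,\dist^2)$, for which the intrinsic mean is the maximum likelihood estimator \cite{SBBM}. The bound on $k$ is independent of the space, the density and the loss.

On spheres, and on the complex, quaternionic and Cayley projective spaces, all discrepancies can be treated at once. Scale the diameter to $\pi$. Then $1-\cos s$ is proportional to the squared chord of the standard embedding. Call $\rho$ {\em analytic} if its even extension is real-analytic on $(-\pi,\pi)$.

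\begin{theorem}\label{thm:rankone}
Let $\Lambda$ be a compact simply connected symmetric space of rank one and diameter $\pi$. Let $p(y|z)=f(\dist(y,z))$, where $f$ is positive and Lipschitz and $f'<0$ almost everywhere. If $k\geq18$, then $\hat z$ is improvable unless, for some $a,b>0$,
\begin{equation}\label{eq:fisher}
f(s)\propto e^{a\cos s}\ \text{ on }[0,\pi],\qquad \rho(s)=b(1-\cos s)\ \text{ near }0 .
\end{equation}
If moreover $\Lambda=S^n$ and $\rho$ is analytic, then \eqref{eq:fisher} is equivalent to each of the following: $\hat z$ is admissible; $\hat z$ is minimax; $\hat z$ is Bayes for some prior. That prior is then uniform.
\end{theorem}

In particular, under these hypotheses the intrinsic mean is always improvable. For analytic models on compact manifolds, three observations suffice and symmetry is not needed.

\begin{theorem}\label{thm:analytic}
Let $\Lambda$ be compact with a real-analytic metric, let $p$ be real-analytic on $\Lambda\times\Lambda$, let $\lambda(z)\,\d z$ be a prior and let $k\geq3$. Suppose that at some point $x$
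\begin{enumerate}
\item every non-zero tangent vector lies in a plane of non-zero curvature; and
\item the operator $\int w_x(z)\otimes\nabla_y p(x|z)\;p(x|z)^{k-1}\lambda(z)\,\d z$ on $T_x\Lambda$ is invertible.
\end{enumerate}
Then the intrinsic mean is not a Bayes estimator for $\lambda$.
\end{theorem}

\subsection{Results: Bayesian regression}
Let $\theta_1,\dots,\theta_k\in S^2$ be design points. Let $y_l\in S^2$ be independent with densities $f(\dist(y_l,\gamma\theta_l))$, where $\gamma\in\SO(3)$ is unknown. The regressor $\hat\gamma$ minimises $\sum_l\rho(\dist(y_l,\gamma\theta_l))$. The loss is $\ell(\omega)$, where $\omega$ is the angle of the rotation $\hat\gamma^{-1}\gamma$. This class includes both losses of \cite[\S3.2]{BL2}.

For von Mises--Fisher errors and squared-norm loss, the chordal least-squares regressor is Bayes for the Haar prior; see Kim \cite{Kim} and \cite[\S3.1.1]{BL2}. The next theorem is a converse.

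\begin{theorem}\label{thm:reg}
Let the error density be positive, real-analytic on $S^2$ and strictly decreasing in the distance. Let $\rho$ be analytic and $k\geq18$. Unless \eqref{eq:fisher} holds, $\hat\gamma$ is improvable for almost every design in $(S^2)^k$.
\end{theorem}

\begin{remark}
The closest earlier work known to me is that of McCormack and Hoff \cite{MH1}. They express the best equivariant estimator of a Fr\'echet mean as a posterior mean, and compute it for models of von Mises--Fisher type. The sufficiency of \eqref{eq:fisher} is of this classical kind; the new part of Theorem \ref{thm:rankone} is the necessity. Shrinkage estimators of Fr\'echet means are studied in \cite{MH2,YV}. Rukhin \cite{Ru} studies the models whose Bayes estimator does not depend on the loss, whereas here a single loss is given. The von Mises--Fisher law has also been characterised through maximum likelihood \cite{DL}, a criterion that intrinsic least squares does satisfy for a suitable density.
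\end{remark}

Section \ref{sec:foc} differentiates the Bayes equation along the set of samples with a given estimate. In section \ref{sec:est}, a combination of the second derivatives turns out to be the integral of a sum of squares, weighted by curvature. This gives Theorem \ref{thm:sym}, and a variant gives Theorem \ref{thm:rankone}. Theorem \ref{thm:analytic} is proved by analytic continuation. Section \ref{sec:reg} treats regression.

\section{First-order conditions}\label{sec:foc}

\subsection{The Bayes equation}
Write $P_\y(z)$ for the likelihood, and set
\[
\mu(\y)=\int P_\y(z)\,\d z,\qquad G(x,\y)=\int w_x(z)\,P_\y(z)\,\d z .
\]
Thus $-G/\mu$ is the gradient at $x$ of the posterior loss for the flat prior. The following lemma applies to a symmetric error density. It also applies to the regression model, where the parameter space is $\SO(3)$ acting on itself by left translation.

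\begin{lemma}\label{le:bayes}
Let $\Omega$ be an invariant open set of samples on which the minimiser $\hat z$ is unique and continuous. If $\hat z$ is not improvable, then $G(\hat z(\y),\y)=0$ for all $\y\in\Omega$.
\end{lemma}

\begin{proof}
Let $a(z,\y)\geq0$ be invariant. The kernel
\[
K(o,z)=\int a(z,\y)P_\y(o)P_\y(z)\,\mu(\y)^{-1}\d\y
\]
is invariant, and $\int K(o,z)\,\d z=\int K(z,o)\,\d z$. In the compact case this follows by integrating over $o$. Otherwise, use the geodesic symmetry that exchanges $o$ and $z$. This gives the classical identity
\begin{equation}\label{eq:swap}
\E_o\,a(o,\y)=\E_o\Big[\mu(\y)^{-1}\!\int a(z,\y)P_\y(z)\,\d z\Big],
\end{equation}
which extends to integrable $a$ of either sign.

Let $v(\y)$ be the unit vector along $G(\hat z,\y)$ if $\y\in\Omega$ and $G\neq0$, and let $v=0$ otherwise. Put $g_t=\exp_{\hat z}(tv)$ for $0<t<1$, and
\[
a_t(z,\y)=t^{-1}\big[\ell(\dist(g_t,z))-\ell(\dist(\hat z,z))\big].
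\]
This function is invariant, so $\E_o a_t(o,\y)$ is independent of $o$. It is dominated by the invariant function $C(2+\dist(\hat z,z))1_\Omega$. The latter is integrable, because the intrinsic mean satisfies $\dist(\hat z,z)^2\leq\frac4k\sum\dist(y_i,z)^2$. By \eqref{eq:swap} and dominated convergence,
\[
\lim_{t\to0}\E_o\,a_t(o,\y)=-\E_o\big[1_\Omega\,|G(\hat z,\y)|/\mu(\y)\big].
\]
The part of $\Omega$ where $G\neq0$ is open and invariant, and $\mu>0$ there. If it is not empty, it has positive probability, and then $g_t$ improves $\hat z$ for small $t$.
\end{proof}

For the estimation problem, let $\Omega$ consist of the samples that lie in some open ball of a small fixed radius. For these samples, \eqref{eq:disc} is strictly convex on a ball containing all its minimisers. The radius can be chosen independently of $k$.

Fix $x\in\Lambda$ and put $\Psi(y)=\rho'(\dist(x,y))\,e_x(y)$, with $\Psi(x)=0$. The map $\Psi$ is a diffeomorphism from a small ball $U$ about $x$ onto a ball in $T_x\Lambda$. If $\hat z$ is not improvable, Lemma \ref{le:bayes} gives
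\begin{equation}\label{eq:B}
\int w(z)\prod_{i=1}^k p(y_i|z)\,\d z=0\qquad\text{whenever }\y\in U^k,\ \ \sum_i\Psi(y_i)=0 .
\end{equation}
Here $w(z)=\kappa(\dist(x,z))\,e_x(z)$ with $\kappa=\ell'$. Below we use only that $\kappa$ is measurable and that $0<\kappa(s)\leq C(1+s)$ for $0<s<{\rm diam}\,\Lambda$.

\subsection{Variations of the sample}
A {\em block} is a tuple $B$ of at least two points $y_i\in U$ with $\sum\Psi(y_i)=0$. A {\em variation} of $B$ is a tuple of vectors $\eta_i\in T_{y_i}\Lambda$ with $\sum\d\Psi(\eta_i)=0$. Put $P_B(z)=\prod_i p(y_i|z)$, and let $\dot P_B(z)$ be its derivative along the variation. By Rademacher's theorem and invariance, $\dot P_B(z)$ exists for almost every $z$. It vanishes where $P_B(z)=0$.

\begin{lemma}\label{le:blocks}
Assume \eqref{eq:B}. Let $B_1,\dots,B_m$ be blocks, not necessarily distinct, of total size $j\leq k$, and give each a variation. Then
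\[
\int w(z)\,\dot P_{B_1}(z)\cdots\dot P_{B_m}(z)\,p(x|z)^{k-j}\,\d z=0 .
\]
\end{lemma}

\begin{proof}
Move the points of each block along $\Psi^{-1}(\Psi(y_i)+t\,\d\Psi(\eta_i))$, with a separate parameter $t$ for each block. Place the other $k-j$ observations at $x$. All these samples satisfy \eqref{eq:B}. Take the mixed difference quotient in the $m$ parameters.

The quotient of each $P_B$ is bounded and converges almost everywhere. It is dominated by a constant times a sum of densities $p(y|z)$ with $y\in U$. The second moment therefore makes its tails uniformly small in $L^1(|w|\,\d z)$, and one may pass to the limit.
\end{proof}

Let $c$ be a unit-speed geodesic with $c(0)=x$, and let $s,s'>0$ be small. The points $c(\pm s),c(\pm s')$ form a {\em four-point block} $B$. Give $c(\pm s)$ the weights $\pm1/\rho'(s)$, and give $c(\pm s')$ the weights $\mp1/\rho'(s')$. Denote the weights by $a_i$. Where $P_B>0$, define the {\em contrast}
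\[
h(z)=\sum_{i=1}^4a_i\log p(y_i|z).
\]
It is odd under the geodesic symmetry at $x$.

\begin{lemma}\label{le:four}
Let $\xi$ be a Killing field whose flow preserves $p$. Then $\eta_i=-a_i\,\xi(y_i)$ is a variation of the four-point block $B$, and $\dot P_B=P_B\cdot\xi h$.
\end{lemma}

\begin{proof}
The function $T=\sum a_i\,\rho(\dist(\cdot,y_i))$ is odd under the symmetry at $x$, and its gradient at $x$ is $-\sum a_i\Psi(y_i)=0$. So $T$ vanishes to third order at $x$, and $\xi T$ vanishes to second order. Since $\dist$ is invariant, $\sum\d\Psi(\eta_i)=-\nabla(\xi T)(x)=0$. The formula for $\dot P_B$ follows in the same way from the invariance of $p$.
\end{proof}

\section{Estimation of states on curved spaces}\label{sec:est}

\subsection{A sum of squares}
The facts about symmetric spaces used here are in \cite{He}. Identify $T_x\Lambda$ with the space $\p$ of infinitesimal transvections, so that $R(X,Y)Z=-[[X,Y],Z]$. Lie algebra elements act on functions through their Killing fields. Let $\p_1\subset\p$ be a non-flat irreducible factor, chosen of non-compact type if there is one. Put $\k_1=[\p_1,\p_1]$.

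For $z=\exp_xX$ off the cut locus, with $X$ shortest, and an orthonormal basis $Y_j$ of $\p_1$, define
\[
Q_h(z)=\sum_j\big([X,Y_j]h\big)(z)\cdot\big(Y_jh\big)(z).
\]
This is independent of the basis. Let $\sigma_j$ be the eigenvalues of $R(\cdot,X)X$ on $\p_1$.

\begin{lemma}\label{le:squares}
Let $h$ be differentiable at $z$. If all $\sigma_j\leq0$, then $Q_h(z)\leq0$. If all $\sigma_j\in[0,\pi^2/4)$, then $Q_h(z)\geq0$. In either case, equality implies $\xi h(z)=0$ for every $\xi\in\k_1$.
\end{lemma}

\begin{proof}
Take the $Y_j$ to be eigenvectors, and let $\tau$ be parallel transport along $t\mapsto\exp_xtX$ from $x$ to $z$. Killing fields are Jacobi fields along this geodesic. The field $Y_j$ has initial data $(Y_j,0)$. The field $[X,Y_j]$ has initial data $(0,[[X,Y_j],X])=(0,\sigma_jY_j)$. Therefore
\[
Q_h(z)=\sum_j\sqrt{\sigma_j}\,\sin\sqrt{\sigma_j}\,\cos\sqrt{\sigma_j}\;\big(\d h(\tau Y_j)\big)^2 .
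\]
The coefficient is negative for $\sigma_j<0$ and positive for $0<\sigma_j<\pi^2/4$. In the case of equality, $\d h(\tau Y_j)=0$ whenever $\sigma_j\neq0$.

Now let $\xi=[A,B]$ with $A,B\in\p_1$. Its initial data are $(0,[\xi,X])$. If $\sigma_j=0$, then $[X,Y_j]=0$, so
\[
\langle[\xi,X],Y_j\rangle=-\langle R(X,Y_j)A,B\rangle=0 .
\]
Thus $\xi(z)$ is a combination of the $\tau Y_j$ with $\sigma_j\neq0$.
\end{proof}

A restricted root of $\p_1$ determines a complete totally geodesic surface $\Sigma$ through $x$, of constant non-zero curvature, with $T_x\Sigma\subset\p_1$. A one-parameter group generated by an element of $\k_1$ rotates $\Sigma$ about $x$. Fix a unit-speed geodesic $c$ in $\Sigma$ with $c(0)=x$. For $0<\vartheta<p(x|x)$, put
\[
W_\vartheta=\{z:\ p(x|z)>\vartheta\}.
\]
This neighbourhood of $x$ is invariant under those rotations. Also, $P_B>0$ on $W_\vartheta$ when $B$ is close enough to $x$.

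\begin{lemma}\label{le:surface}
Let $\rho(s)=s^2/2$. Suppose that, for all sufficiently small four-point blocks on $c$, the contrast is annihilated by $\k_1$ almost everywhere on $W_\vartheta$. Then $p(x|c(a))$ is constant for $a\in\R$.
\end{lemma}

\begin{proof}
Each contrast $h$ is locally Lipschitz on $W_\vartheta$, so it is invariant under the rotations. On $\Sigma$, the half-turn agrees with the symmetry at $x$, under which $h$ is odd. Hence $h=0$ on $\Sigma\cap W_\vartheta$.

Put $g(a)=\log p(x|c(a))$. This function is even, and $\log p(y|z)=g(d(y,z))$ on $\Sigma$, where $d$ is the distance in $\Sigma$. Let $I$ be the component of $\{a:c(a)\in W_\vartheta\}$ that contains $0$. For $a\in I$, the equation $h(c(a))=0$ says that $g(a-s)-g(a+s)$ is linear in $s$ for small $s$. Mollifying in $a$ shows that $g'''=0$ on $I$. So $g(a)=g(0)-\beta a^2$ there.

Suppose $\beta\neq0$. Then, for $z\in\Sigma$ near $x$,
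\[
F(s)=d(z,c(s))^2-d(z,c(-s))^2
\]
is linear in $s$ for small $s$. Pass to the universal cover of $\Sigma$ and scale its curvature to $\pm1$. Choose $z$ at a small distance $b>0$ from $c$, with foot point $c(a)$, where $a\neq0$ is small. Then $F$ is real-analytic on $\R$ and not identically zero, so it is a non-zero multiple of $s$.

On the sphere this is impossible, since $F$ is periodic. On the hyperbolic plane, $\cosh d(z,c(s))=\cosh b\,\cosh(s-a)$, and so
\[
F(s)=-4a\,(s+\log\cosh b)+o(1)\qquad(s\to\infty).
\]
This is not a multiple of $s$ either. Hence $\beta=0$ and $g$ is constant on $I$. It follows that $I$ is closed, so $I=\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Suppose that $k\geq8$ and that the intrinsic mean is not improvable. Let $B$ be a four-point block and let $Z_a$ be an orthonormal basis of $\p$. Apply Lemma \ref{le:blocks} to two copies of $B$, with the variations that Lemma \ref{le:four} attaches to $[Z_a,Y_j]$ and to $Y_j$. Take the $Z_a$-component and sum over $a$ and $j$. Since $w(z)=\kappa(|X|)X/|X|$, the result is
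\begin{equation}\label{eq:main}
\int\frac{\kappa(|X|)}{|X|}\;Q_h(z)\,P_B(z)^2\,p(x|z)^{k-8}\,\d z=0 .
\end{equation}
The integrand is understood to be zero where $P_B=0$.

(1) If $\p_1$ is of non-compact type, then all $\sigma_j\leq0$. If $\Lambda=\R P^n$, then all $\sigma_j\in[0,\pi^2/4)$ off the cut locus. In both cases the integrand of \eqref{eq:main} has one sign, so it vanishes almost everywhere. By Lemmas \ref{le:squares} and \ref{le:surface}, $p(x|c(a))$ is a positive constant. In the first case $c$ leaves every compact set, whereas $p$ vanishes at infinity. In the second case $p$ is a function of the distance, so it is constant. Both are contradictions.

(2) We may assume that $\p_1$ is of compact type. Since the mode is unique, there is $\vartheta<p(x|x)$ such that all $\sigma_j\in[0,\pi^2/4)$ on $W_\vartheta$. Take $\vartheta<\vartheta'<p(x|x)$. Since $p(x|c(a))$ is not constant, the two lemmas give a block $B$, independent of $k$, such that $Q_hP_B^2>0$ on a subset of $W_{\vartheta'}$ of positive measure. The integral in \eqref{eq:main} is then at least
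\[
C_1(\vartheta')^{k-8}-C_2\,\vartheta^{k-8},\qquad C_1>0 .
\]
This is positive for large $k$.
\end{proof}

\subsection{Compact spaces of rank one}
On a sphere, the coefficient in Lemma \ref{le:squares} changes sign at the equator. Three more blocks, together with the monotonicity of $f$, restore a sum of squares.

\begin{proposition}\label{pr:rankone}
Let $\Lambda$ and $f$ be as in Theorem \ref{thm:rankone}, and let $k\geq18$. Then \eqref{eq:B}, for any weight $\kappa$, implies \eqref{eq:fisher}.
\end{proposition}

\begin{proof}
There is a totally geodesic unit sphere $\Sigma=S^2\subset\R^3$ through $x$, all of whose rotations extend to isometries of $\Lambda$. The standard embedding \cite{Tai} maps $\Sigma$ to a round sphere, and $\cos\dist$ is an affine function of its inner product. Therefore
\[
\cos\dist(y,z)=t(z)+\langle y,\bar z\rangle\qquad(y\in\Sigma),
\]
where $t(z)\in\R$ and $\bar z=(z_0,z_1,z_2)$ are analytic in $z$. Choose coordinates with $x=(1,0,0)$. The extended rotations fix $t$ and rotate $\bar z$. Hence the law of $(t,\bar z)$ under $\d z$ is rotation-invariant, and $z_0z_2\neq0$ almost everywhere.

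The projection $(w_1,w_2)$ of $w(z)$ onto $T_x\Sigma$ is a positive multiple of $(z_1,z_2)$. Write $\log f(s)=\phi(\cos s)$, so that $\phi'>0$ almost everywhere.

{\em Step 1.} Let $B,B'$ be four-point blocks in $\Sigma$. Regard their contrasts $h,h'$ as functions of $(t,\bar z)$, and let $\nabla$ be the gradient in $\bar z$. By Lemma \ref{le:four}, each component of $\bar z\times\nabla h$ has the form $\dot P_B/P_B$, and likewise for $B'$. Put
\[
N=(\bar z\times\nabla h)\times(\bar z\times\nabla h')=D\,\bar z,\qquad D=\det(\bar z,\nabla h,\nabla h').
\]
Next, take the two-point block $y_\pm=(\cos r,\pm\sin r,0)$ with $r>0$ small, and set $u_\pm=\phi'(t+\langle y_\pm,\bar z\rangle)$. The vectors $(-\tan r,\pm1,0)$ form a variation, as do $(0,0,\pm1)$, because both keep the pair symmetric about $x$. The corresponding logarithmic derivatives are
\[
A_1=(u_+-u_-)z_1-(u_++u_-)z_0\tan r,\qquad A_2=(u_+-u_-)z_2 .
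\]
Each term of $N_0N_2(w_1A_2-w_2A_1)$ is a component of $w$ times one logarithmic derivative from each of $B,B',B,B'$ and the pair. These blocks have $18$ points in all. By Lemma \ref{le:blocks}, the expression has integral zero against a positive density. But it is a positive multiple of
\[
N_0N_2(z_1A_2-z_2A_1)=D^2z_0^2z_2^2\,(u_++u_-)\tan r .
\]
Hence $D=0$ almost everywhere.

{\em Step 2.} Let $B$ lie on $c(s)=(\cos s,\sin s,0)$, and let $B'$ run over the rotations of $B$ about $x$. Fix $t$ and $|\bar z|$, and give $\bar z$ its colatitude $\alpha$ and longitude $\varphi$. Then $h$ is Lipschitz and even in $\varphi$, and $h(\alpha,\varphi+\pi)=-h(\alpha,\varphi)$. By Step 1 and Fubini's theorem, for almost every $(t,|\bar z|)$,
\[
h_\alpha(\alpha,\varphi)\,h_\varphi(\alpha,\varphi')=h_\varphi(\alpha,\varphi)\,h_\alpha(\alpha,\varphi')\qquad\text{for almost all }(\alpha,\varphi,\varphi').
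\]
Replacing $\varphi'$ by $-\varphi'$ changes the sign of the left side only, so both sides vanish.

Thus, for almost every $\alpha$, either $h_\alpha(\alpha,\cdot)=0$ almost everywhere or $h(\alpha,\cdot)$ is constant. In the second case the constant is zero. So $\partial_\alpha(h^2)=0$ almost everywhere. As $h=0$ at $\alpha=0$, it follows by continuity that $h=0$ on all of $\Lambda$.

{\em Step 3.} Put $g(a)=\phi(\cos a)$. The equations $h(c(a))=0$ say that
\[
g(a-s)-g(a+s)=C(a)\,\rho'(s)\qquad\text{for all $a$ and all small $s>0$}.
\]
Take Fourier coefficients in $a$. If the $j$th coefficient of $g$ is non-zero, with $j\geq1$, then $\rho'(s)$ is proportional to $\sin js$ near $0$. This can hold for at most one $j$. Since $g$ is even and strictly decreasing on $[0,\pi]$, it holds for $j=1$, and \eqref{eq:fisher} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rankone}]
The first assertion follows from Lemma \ref{le:bayes} and Proposition \ref{pr:rankone}. It shows that each of the three properties implies \eqref{eq:fisher}.

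Conversely, let $\Lambda=S^n$, let $\rho$ be analytic, and assume \eqref{eq:fisher}. Then $\hat z=S/|S|$ with $S=\sum y_i$, and $P_\y(z)\propto e^{a\langle z,S\rangle}$. Given $x\neq\hat z$, let $\sigma$ be the reflection that exchanges them, and let $H$ be the hemisphere of points nearer to $\hat z$. For the uniform prior, the posterior loss of $x$ exceeds that of $\hat z$ by
\[
\mu(\y)^{-1}\int_H\big[\ell(\dist(x,z))-\ell(\dist(\hat z,z))\big]\big[P_\y(z)-P_\y(\sigma z)\big]\,\d z>0 .
\]
So $\hat z$ is the unique Bayes estimator. It has constant risk, and is therefore admissible and minimax.

Finally, let $\hat z$ be Bayes for a probability measure $\lambda$. If neither $x$ nor $-x$ is an atom, the first-order condition gives $\int w_x(z)e^{r\langle z,x\rangle}\d\lambda=0$ for $0<r<ak$. By uniqueness of Laplace transforms, the image of the vector measure $w_x\,\d\lambda$ under $z\mapsto\langle z,x\rangle$ is zero. Hence
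\[
\int(z-\langle z,x\rangle x)\,e^{\langle z,x\rangle}\,\d\lambda=0 ,
\]
and $\int e^{\langle z,x\rangle}\d\lambda$ is constant in $x\in S^n$. No Funk--Hecke coefficient of the exponential vanishes, so $\lambda$ is uniform.
\end{proof}

\subsection{Analytic manifolds}
The next argument adapts the idea by which Weierstrass deduced periodicity from an algebraic addition theorem. It uses two classical facts. Any two points of a compact riemannian manifold are joined by infinitely many geodesics \cite{Se}. A compact real-analytic set has finitely many components \cite{BM}.

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Write $E=\exp_x$. First, $E$ has no non-zero period. If $E(\cdot+a)=E$, subtract the Gauss lemma at $v$ from the Gauss lemma at $v+a$. This gives $\langle\d_vE\,a,\d_vE\,\eta\rangle=\langle a,\eta\rangle$ for all $v,\eta$. In particular $|\d_vE\,a|=|a|$. Since
\[
|\d_vE\,a|^2=|a|^2-\tfrac13\langle R(a,v)v,a\rangle+O(|v|^3),
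\]
hypothesis (1) forces $a=0$.

Suppose the intrinsic mean is Bayes. By continuity, it minimises the posterior loss at every sample in $\Omega$. The real-analytic map
\[
F(y_1,y_2,y_3)=\int w_x(z)\prod_{i=1}^3p(y_i|z)\;p(x|z)^{k-3}\lambda(z)\,\d z
\]
therefore satisfies
\[
F\big(Eu,Ev,E(-u-v)\big)=0
\]
for small $u,v$, and hence for all $u,v\in T_x\Lambda$. Let $J(u,v)$ be the squared determinant of $\partial F/\partial y_3$ at this point. It is analytic, and $J(0,0)\neq0$ by hypothesis (2).

Choose $y\in\Lambda$ outside the null set $E(\{v:J(0,v)=0\})$, and choose distinct $v_1,v_2,\ldots$ with $Ev_j=y$. No $J(\cdot,v_j)$ vanishes identically. The analytic maps $u\mapsto E(-u-v_j)$ are distinct, because $E$ has no period. So, for almost every $u$, the points $E(-u-v_j)$ are distinct non-degenerate zeros of $F(Eu,y,\cdot)$. The zero set of this map then has infinitely many components, which is a contradiction.
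\end{proof}

\begin{corollary}\label{co:analytic}
Let $\Lambda$ be an irreducible symmetric space of compact type. Let $p$ be a non-constant, real-analytic symmetric error density that does not increase along shortest geodesics from its centre. Then the intrinsic mean is improvable for every $k\geq3$.
\end{corollary}

\begin{proof}
Take the uniform prior. Hypothesis (1) of Theorem \ref{thm:analytic} holds because the Ricci curvature is positive. The operator in (2) commutes with the isotropy group and has positive trace, so it is invertible by Schur's lemma. The preceding proof shows that \eqref{eq:B} fails.
\end{proof}

\section{Regression problems}\label{sec:reg}

The regression problem is reduced to Proposition \ref{pr:rankone} by continuing the Bayes equation analytically in the design.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Call a design {\em regular} if its points do not all lie on one line through the origin. Regular designs form a connected open set of full measure. For $v\in T_\theta S^2$ with $|v|<\delta$, let $y(\theta,v)$ be the solution near $\theta$ of $\rho'(\dist(\theta,y))\,e_\theta(y)=v$. This is real-analytic in $(\theta,v)$.

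For the sample $y_l=y(\theta_l,v_l)$, the identity is a critical point of the discrepancy exactly when
\begin{equation}\label{eq:normal}
\sum_l\theta_l\times v_l=0 .
\end{equation}
If the design is regular and $v=0$, the identity is the only minimiser and is non-degenerate. Hence the minimiser is unique and continuous on an invariant neighbourhood of this sample. It equals the identity for all small solutions $v$ of \eqref{eq:normal}.

If $\gamma$ is the rotation through $\omega\in(0,\pi)$ about the unit vector $\nu$, put $W(\gamma)=\ell'(\omega)\nu$. Define
\[
\mathcal G(\theta,v)=\int_{\SO(3)}W(\gamma)\prod_l f\big(\dist(y(\theta_l,v_l),\gamma\theta_l)\big)\,\d\gamma .
\]
This function is real-analytic. Over the regular designs, the linear system \eqref{eq:normal} has rank $3$. Its solutions with all $|v_l|<\delta$ therefore form a connected analytic manifold $\mathcal Z$ with convex fibres.

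If $\hat\gamma$ is not improvable for a regular design, then Lemma \ref{le:bayes} shows that $\mathcal G$ vanishes near $0$ in that fibre, and so on the whole fibre. Suppose such designs do not form a null set. Then $\mathcal G=0$ on $\mathcal Z$.

Now take $\theta_1=\dots=\theta_k=x$ and any $v$ with $\sum v_l=0$ and $|v_l|<\delta$. Rotate the pair $(\theta_1,v_1)$ slightly about the axis $x\times v_1$, or about any axis orthogonal to $x$ if $v_1=0$. This preserves \eqref{eq:normal} and makes the design regular. By continuity, $\mathcal G(\theta,v)=0$. In other words,
\begin{equation}\label{eq:collapsed}
\int_{S^2}\overline W(z)\prod_lf(\dist(y_l,z))\,\d z=0,
\end{equation}
where $\overline W(z)$ is the average of $W$ over $\{\gamma:\gamma x=z\}$.

Let $z\neq\pm x$, and let $\sigma$ be the reflection in the plane of $x$ and $z$. Conjugation by $\sigma$ preserves $\{\gamma:\gamma x=z\}$ and sends $\nu$ to $-\sigma\nu$. So $\overline W(z)$ is normal to that plane. By symmetry about $x$,
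\[
\overline W(z)=\kappa(\dist(x,z))\;x\times e_x(z)
\]
for a bounded function $\kappa$. This function is positive on $(0,\pi)$, because
\[
\langle\nu,x\times\gamma x\rangle=(1-\langle\nu,x\rangle^2)\sin\omega .
\]
The cross product of \eqref{eq:collapsed} with $x$ is thus \eqref{eq:B} with the weight $\kappa$. Proposition \ref{pr:rankone} now gives \eqref{eq:fisher}.
\end{proof}

\begin{example}
The simulation in \cite[\S3.1.2]{BL2} has $k=100$ design points drawn uniformly. Its observations are $y_l=u_l/|u_l|$, where $u_l$ is gaussian with mean $\gamma\theta_l$ and covariance $\sigma^2I$. Here
\[
f(s)\propto\int_0^\infty r^2\exp\Big(\frac{2r\cos s-r^2}{2\sigma^2}\Big)\,\d r .
\]
This density is positive, analytic and decreasing. It is not von Mises--Fisher, since $\log f$ is strictly convex in $\cos s$. So, for every $\sigma>0$ and almost every design, the intrinsic regressor and the chordal regressor are both inadmissible, under either loss of \cite{BL2}.
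\end{example}

\begin{remark}
Some lower bound on $k$ is necessary. On a symmetric space of non-compact type with squared loss, the midpoint of two observations is the flat-prior Bayes estimator for every symmetric error density, because the posterior is symmetric about it. I do not know whether $8$ and $18$ can be replaced by $3$ in general. Nor do I know whether the threshold in Theorem \ref{thm:sym}(2) can be made independent of the density and the loss. The proofs give no estimate of the size of the improvement.
\end{remark}

\end{document}
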